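\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Limits of Common-Pool Resource Incentives for Teams with Heterogeneous Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta, Bopardikar and Srivastava designed a Common-Pool Resource (CPR) game that motivates a team to service and review one type of task and has a unique Pure Nash Equilibrium (PNE). They left heterogeneous tasks as an open problem. We show that their guarantee stops at one type. With two or more types, one pool per type, and task-dependent skills, \emph{every} choice of rewards satisfying their assumptions admits a team with no PNE, although each type on its own meets all hypotheses of their existence theorem. We then consider arbitrary piece rates that depend on the slacks of the pools, in a region where the rates are smooth, positive and balancing (relative pay for review rises with the slack). Here teams may contain specialists. Existence of a PNE in all teams of small players forces the total pay per completed task to have fixed ratios across types. Best responses approach equilibrium in all such teams, under all periodic schedules, if and only if the rates are affine transfer prices with a symmetric positive definite matrix.
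\end{abstract}

\begin{IEEEkeywords}
Best response cycle, CPR game, Heterogeneous tasks, Nonexistence of PNE, Transfer price, Utility design.
\end{IEEEkeywords}

\section{Introduction}
A team that checks its own work must decide who produces and who checks. When nobody assigns these roles, the pay for each role has to do so. Most teams also handle several kinds of work, and a member who is quick at one kind may be slow at another. A pay scheme for such a team should lead to a stable division of labor whatever the skills of its members are.

Gupta, Bopardikar and Srivastava~\cite{gbs} give such a scheme for a single type of task. Service earns a constant reward. Review earns a reward that depends on the slack, which is the total service rate minus the total review rate. They show that the resulting CPR game has a unique PNE and a best response potential~\cite{voorneveld}, and they pose heterogeneous tasks with task-dependent skills as an open problem. Their model builds on the fragile CPR game of~\cite{hota}. Pelekis et al.~\cite{pelekis} extended the latter to several resources and proved that a generalized Nash equilibrium exists. One might therefore expect that a separate review pool for each type would work.

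It does not, because in this model a player can feed the pool from which she draws. Servicing a type raises her reward for reviewing it, so the two activities are complements. With one type they compete for all of her time, which hides the effect. With two types she can increase both at once, and her best response can jump.

That jumps can destroy equilibria is classical~\cite{roberts}, and best response cycles are known in particular allocation games~\cite{sonin}. We ask which designs avoid these failures for all teams. The closest results of this kind concern finite games. Potentials are necessary for guaranteed existence in cost sharing games~\cite{gmw}. In weighted congestion games, only affine and certain exponential costs guarantee a PNE or a weighted potential~\cite{hk,hkm}. When resources interact, the affine costs must have a symmetric matrix~\cite{hkmat}. Those counterexamples choose strategy sets among arbitrary families of subsets of resources. Here the activities are fixed and time is divisible, so they do not apply. The answer also differs: existence does not force affine rewards, but convergence does.

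We borrow three ideas. Studying best responses at a given value of the aggregate goes back to Selten and to Novshek~\cite{novshek}. The determinant in our cycle construction is the one in Kolmogorov's reversibility criterion~\cite{kelly}; Bayer et al.~\cite{bayer} use its vanishing as a sufficient condition for convergence in network games. Our positive results use the quadratic potential of linear Cournot games~\cite{slade,ms}.

We make three contributions. First, we show that every CPR design with two or more types has a team without a PNE (Section~\ref{sec:exist}). Second, for general slack-dependent piece rates we find a condition that is necessary for existence at every balancing point. No design with constant service rewards meets it, however the pools are coupled (Section~\ref{sec:exist}). Third, we determine exactly which twice continuously differentiable balancing designs guarantee convergence of best responses under all periodic schedules (Section~\ref{sec:conv}). The last two results allow players who are qualified for only some activities. Section~\ref{sec:thr} shows that the surviving class contains efficient designs, and Section~\ref{sec:ex} gives a two-player example.

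\section{Background and Problem Formulation}
We first extend the model of~\cite{gbs} to several types, and then state its assumptions in our notation.

\subsection{Problem Description}
There are $K\ge2$ task types and $2K$ activities: servicing type $k$, written $S_k$, and reviewing it, written $R_k$. Player $i$ is qualified for a nonempty set of activities and has a maximum rate $\mu_{ia}>0$ for each of them. Her strategy $t_i$ is a probability vector over this set, and her admission rates are $\lambda_{ia}=\mu_{ia}t_{ia}$. Both are zero for the other activities.

Let $e_k$ be the $k$th unit vector of $\R^K$, and put $e_{S_k}=e_k$ and $e_{R_k}=-e_k$. The \emph{net contribution} of player $i$ and the \emph{slack} are
\[
z_i=\sum_a\lambda_{ia}e_a,\qquad x=\sum_i z_i .
\]
As in~\cite{gbs}, rewards may be tailored to the total service capacity. We therefore fix $M_1,\dots,M_K>0$, and a \emph{team} is any finite set of players with $\sum_i\mu_{iS_k}=M_k$ for all $k$. A team is \emph{fully qualified} if every player is qualified for all activities. It is \emph{$\delta$-small} if every $\mu_{ia}\le\delta$. It is \emph{confined to} a set $U$ if every strategy profile has its slack in $U$. A \emph{specialist} is a player with one activity.

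\subsection{Piece-Rate and CPR Designs}
A \emph{design} is a family of continuous piece rates $\pi_a$ on $\mathcal X=\prod_k(-\infty,M_k]$. It is chosen before the team and gives player $i$ the utility
\[
u_i=\sum_a\lambda_{ia}\pi_a(x).
\]
A PNE is a profile in which every strategy is a best response to the others. The total pay for a serviced and reviewed task of type $k$ is $V_k=\pi_{S_k}+\pi_{R_k}$.

A \emph{CPR design} has $\pi_{S_k}=r_k^S$, a positive constant, and
\[
\pi_{R_k}=F_k(x_k):=r^R_k(x_k)\,(1-p_k(x_k)).
\]
For $K=1$ this is the game of~\cite{gbs}. The assumptions made there read as follows for each type $k$.
\begin{itemize}
\item[(A1)] On $[0,M_k]$, $r_k^R$ is $C^1$, strictly decreasing and strictly concave, and $r_k^R(M_k)=0$.
\item[(A2)] The probability $p_k$ is continuous and equals $1$ on $(-\infty,0]$. On $(0,M_k]$ it is $C^1$, non-increasing and convex. We exclude $p_k\equiv1$, for which (A3) cannot hold.
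\item[(A3)] For all $i$, $\ \mu_{iR_k}F_k(M_k-\mu_{iS_k}-\mu_{iR_k})>r_k^S\mu_{iS_k}$.
\end{itemize}
Under (A1) and (A2), $F_k$ is continuous, positive on $(0,M_k)$ and zero elsewhere. In $F_k'=(r_k^R)'(1-p_k)-r_k^Rp_k'$, the first term is strictly decreasing on $(0,M_k)$ and the second is non-increasing. Thus $F_k$ is strictly concave on $[0,M_k]$. We denote its maximizer by $\bar x_k$.

\section{Nonexistence of PNE}\label{sec:exist}
Our first result says that no tuning of the CPR rewards preserves existence.

\begin{theorem}[\bit{Failure of every CPR design}]\label{thm:cpr}
Let $K\ge2$. For every CPR design satisfying (A1) and (A2), there is a fully qualified team that satisfies (A3) for every type and has no PNE.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cpr}.\end{proof}

A designer could respond by varying the service rewards, or by letting the pay in one pool depend on the others. We allow both. We keep only the property that a larger slack makes review relatively more attractive.

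\begin{definition}[\bit{Balancing design}]
An interior point $x^0$ of $\mathcal X$ is \emph{balancing} if all $\pi_a$ are positive and $C^1$ near $x^0$, and the Jacobian $J$ of $\theta=(\pi_{R_k}/\pi_{S_k})_{k\le K}$ at $x^0$ satisfies
\begin{equation}\label{eq:P}
\max_k\ \xi_k(J\xi)_k>0\quad\text{for all }\xi\ne0 .
\end{equation}
A \emph{balancing region} is a nonempty connected open set of balancing points on which the design is $C^2$.
\end{definition}

Condition~\eqref{eq:P} says that $J$ is a P-matrix. It holds whenever $J+J^\top$ is positive definite. A CPR design is balancing on $\prod_k(0,\bar x_k)$.

\begin{theorem}[\bit{Necessary condition for existence}]\label{thm:exist}
Let $x^0$ be a balancing point with $\nabla(V_k/V_l)(x^0)\ne0$ for some $k,l$. For every $\delta>0$ and every neighborhood $U$ of $x^0$, some $\delta$-small team confined to $U$ has no PNE.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exist}.\end{proof}

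\begin{corollary}[\bit{Constant service rewards}]
If $K\ge2$ and every $\pi_{S_k}$ is constant, then the conclusion of Theorem~\ref{thm:exist} holds at every balancing point.
\end{corollary}
\begin{proof}
Row $k$ of $J$ is a multiple of $\nabla\ln V_k$. If these gradients were all equal, $J$ would be singular, contrary to~\eqref{eq:P}.
\end{proof}

\begin{remark}\label{rem:sharp}
Suppose that the rates of type $k$ depend on $x_k$ alone. The necessary condition then says that each $V_k$ is a constant $v_k$. So $\pi_{R_k}=P_k(x_k)$ and $\pi_{S_k}=v_k-P_k(x_k)$: the server pays the reviewer a \emph{transfer price}. For such designs the condition is also sufficient in the following sense. If $P_k$ is $C^2$ and $\delta|P_k''|\le2P_k'$ on $U$, then
\[
u_i=\sum_k\big(v_k\lambda_{iS_k}-z_{ik}P_k(x_k)\big)
\]
is concave in $t_i$ in every $\delta$-small team confined to $U$, because $|z_{ik}|\le\delta$. A continuous game with compact convex strategy sets, in which each utility is concave in the player's own strategy, has a PNE~\cite{rosen}.
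\end{remark}

\section{Convergence to a Nash Equilibrium}\label{sec:conv}
We now ask when players reach an equilibrium by taking turns.

\begin{definition}[\bit{Best response path and cycle}]
In a \emph{best response path}, players move one at a time, each to a best response. They follow a periodic schedule in which every player appears at least once per period. The path is a \emph{cycle} if its profiles are periodic and not constant, and every best response along it is unique.
\end{definition}

A \emph{symmetric affine transfer design} has the form
\begin{equation}\label{eq:affine}
\pi_{R_k}=(P^0+Ax)_k,\qquad \pi_{S_k}=v_k-\pi_{R_k},
\end{equation}
where $v,P^0\in\R^K$ and $A$ is symmetric positive definite. Standard arguments show that these designs behave well.

\begin{proposition}[\bit{Sufficiency}]\label{prop:pot}
Under~\eqref{eq:affine}, every team has an exact potential and a PNE, and all its PNEs have the same net contributions. Along every best response path the net contributions converge, and every limit point is a PNE.
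\end{proposition}
\begin{proof}See Appendix~\ref{app:pot}.\end{proof}

The main result of this section is the converse.

\begin{theorem}[\bit{Characterization}]\label{thm:char}
Let $K\ge2$ and let $U$ be a balancing region of a design. The following statements are equivalent:
\begin{enumerate}
\item[(i)] the design has the form~\eqref{eq:affine} on $U$;
\item[(ii)] every team confined to $U$ has an exact potential;
\item[(iii)] for some $\delta>0$, in every $\delta$-small team confined to $U$, every limit point of every best response path is a PNE;
\item[(iv)] for some $\delta>0$, every $\delta$-small team confined to $U$ has a PNE and no best response cycle.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:char}.\end{proof}

A continuous best response potential yields a PNE and excludes cycles. Guaranteeing such a potential, as~\cite{gbs} does for one type with nonlinear rewards, is therefore also equivalent to (i). The non-affine transfer prices of Remark~\ref{rem:sharp} show that existence and convergence are different requirements. For them every sufficiently small confined team has a PNE, yet best responses cycle in some teams of arbitrarily small players.

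\section{Throughput of the Remaining Designs}\label{sec:thr}
The diagonal case of~\eqref{eq:affine} resembles the backpressure rule of~\cite{te}, with slacks in place of queue lengths. Given weights $v_k>0$, define the throughput of a profile with $x\ge0$ as $T=\sum_kv_k\sum_i\lambda_{iR_k}$. Let $T^*$ be its maximum over such profiles.

\begin{proposition}[\bit{Throughput}]\label{prop:thr}
In~\eqref{eq:affine}, take $P^0=0$ and $A=\mathrm{diag}(\beta_k)$ with $\beta_k=v_k/\sqrt{2\delta M_k}$. In every fully qualified $\delta$-small team, every PNE satisfies $x\ge0$ and
\[
T\ge T^*-\sum_kv_k\sqrt{2\delta M_k}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:pot}.\end{proof}

\section{Numerical Illustration}\label{sec:ex}
We illustrate the mechanism behind Theorem~\ref{thm:cpr}. To keep the arithmetic short we use the reward $\pi_{R_1}=\max\{x_1,0\}$, which lies outside (A1), together with $\pi_{S_1}=\pi_{S_2}=1$. Two players each service and review type 1 at maximum rate $1$. Player 1 can also service type 2, at rate $1.1$. Let $z_1,z_2$ be their net contributions to pool 1.

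Suppose a player works only on type 1 and the other contributes $y\in[0,1]$. Reviewing at rate $\lambda\le1/2$ earns her $1+\lambda(y-2\lambda)$, and larger rates earn at most $1$. Her optimum is $\lambda=y/4$. She then earns $1+y^2/8$ and contributes $1-y/2$.

For a fixed review rate, the utility of player 1 is convex in her type-1 service rate. Without type-1 service, review pays her at most $1<1.1$ per unit time. Hence she either works only on type 1, which requires $z_2^2\ge0.8$, or only services type 2, which requires $z_2^2\le0.8$. At a PNE, the first case gives $z_1=z_2=2/3$ and the second gives $z_2=1$. Both violate their requirement, so there is no PNE. Best responses move $(z_1,z_2)$ around the cycle
\[
(0,1)\to(\tfrac12,1)\to(\tfrac12,\tfrac34)\to(0,\tfrac34)\to(0,1).
\]
Player 1 feeds the pool in order to review from it. Player 2 then consumes the added slack, and player 1 leaves.

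\section{Conclusions and Future Directions}
The existence guarantee of the service-and-review CPR game is lost as soon as there is a second task type, for every admissible choice of rewards. Among smooth balancing piece rates, symmetric affine transfer prices are the only ones that guarantee convergence of best responses under all periodic schedules.

Our counterexamples choose the size of the team after the design. It is open which designs work for a known number of players. The cycles in Theorem~\ref{thm:char} give players several turns per period, so they do not settle convergence under a strict round-robin or a random order. Designs that use more than the slack, and designs with no balancing point, are also outside our results.

\appendices
\section{Proof of Theorem~\ref{thm:cpr} [Failure of every CPR design]}\label{app:cpr}
Utilities are jointly continuous in the rates and the strategies, and the strategy space is compact. We use the following consequence.

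\begin{lemma}[\bit{Limits of equilibria}]\label{lem:lim}
Fix the players and their sets of activities, and let their rates converge, with zero limits allowed. Every sequence of PNEs of these games has a limit point, and each limit point is a PNE of the limit game.
\end{lemma}

A \emph{$k$-resident} is a player whose only activities are $S_k$ and $R_k$ and whose maximum review rate is $M_k/2$.

\begin{lemma}[\bit{Small slack}]\label{lem:slack}
For each $k$ and $\eta\in(0,M_k)$, the following holds for all large $n$. If a team contains $n$ $k$-residents with maximum service rates at most $M_k/n$, and they all play best responses, then $x_k<\eta$.
\end{lemma}
\begin{proof}
Suppose $x_k\ge\eta$ and $n\ge4$. The total review rate of type $k$ is below $M_k$. So some resident reviews at rate at most $M_k/n$ and earns at most $(r_k^S+\max F_k)M_k/n$. She can lower the slack to $3x_k/4$ by raising her review rate by an amount between $x_k/8$ and $x_k/4$, which is feasible. She then earns at least $\eta/8$ times the minimum of $F_k$ on $[3\eta/4,3M_k/4]$. This is a gain when $n$ is large.
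\end{proof}

We now study type 1 and write $M,F,r,\bar x$ for $M_1,F_1,r_1^S,\bar x_1$. Put $N=n+1$, $s=M/N$, $\mu=M/2$ and $h=s/\mu$. The game $\Gamma_w$ has $n$ residents and a player $0$, all with maximum service rate $s$ and maximum review rate $\mu$. Player $0$ can also spend time on an outside job that pays $w$ per unit time. The two lemmas above apply to $\Gamma_w$ with the same proofs, with $w$ treated as a rate.

\begin{lemma}[\bit{Outside wage}]\label{lem:wage}
For all large $n$, there is $w\in[rs,\,s(r+\max F)]$ such that $\Gamma_w$ has no PNE.
\end{lemma}
\begin{proof}
Take $n\ge6$ so large that Lemma~\ref{lem:slack} applies with $\eta=\min\{\bar x,M/4\}$. Let $\sigma$, $\lambda$ and $\tau$ be the service rate, review rate and outside time of player $0$. Against a contribution $y$ from the residents she earns
\[
r\sigma+\lambda F(y+\sigma-\lambda)+w\tau,\qquad \sigma/s+\lambda/\mu+\tau=1.
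\]
Let $u^*(y)$ be the maximum of this utility.

\smallskip\noindent\textbf{Step 1:} \textit{We find the review rates at a PNE.}

If $x\le0$, review pays nothing and every reviewer gains by servicing instead. Then nobody reviews and $x\ge ns>0$, a contradiction. Hence $0<x<\eta$ and $F'(x)>0$. Define
\[
\ell(x)=\frac{F(x)-hr}{(1+h)F'(x)} .
\]
When a player with review rate $\lambda'$ trades service for review, her utility changes at the rate $(1+h)F'(x)(\ell(x)-\lambda')$. Thus every resident reviews at the point of $[0,\mu]$ nearest to $\ell(x)$. This common rate is below $M/n$ because $x>0$. It is positive, since otherwise $x\ge ns-\mu\ge M/4$. Therefore $0<\ell(x)<M/n$, and the residents contribute
\[
y=Y(x):=n\big(s-(1+h)\ell(x)\big).
\]
The slack lies in the interval $\{x\in(0,\bar x):F(x)>hr\}$, on which $Y$ is strictly decreasing. The same trade shows that player $0$ has $\lambda\le\ell(x)$, with equality if $\sigma>0$.

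\smallskip\noindent\textbf{Step 2:} \textit{At a PNE, exactly one of $\sigma$ and $\tau$ is positive.}

At least one is positive because $\lambda<\mu$. Let
\[
\omega(x)=\frac{s(r+F(x))}{1+h}\in\big(rs,\ s(r+\max F)\big).
\]
Raising both $\sigma$ and $\lambda$ by $\epsilon$ at the expense of $\tau$ leaves $x$ unchanged. It changes the utility by $\epsilon(1+h)(\omega(x)-w)/s$. Hence
\begin{equation}\label{eq:wage}
\tau>0\Rightarrow\omega(x)\le w,\qquad \sigma>0\Rightarrow\omega(x)\ge w.
\end{equation}
If both were positive, this move would give another best response with the same slack and a review rate above $\ell(x)$. The trade in Step 1 would improve on it, which is impossible. We call a PNE \emph{inside} if $\tau=0$ and \emph{outside} if $\sigma=0$.

\smallskip\noindent\textbf{Step 3:} \textit{No $w$ admits both kinds of PNE.}

Suppose it does. Mark the inside PNE by $+$ and the outside PNE by $-$. In the first, player $0$ acts like a resident and contributes $x_+/N>0$. In the second she contributes $-\lambda_-\le0$. Her contribution equals $x-Y(x)$, which is strictly increasing. Hence $x_-<x_+$ and
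\[
0<D:=y_--y_+<\lambda_-+x_+/N<2M/n .
\]
Against $y_-$, she can keep $\tau=0$ and review at rate $\lambda_++D/(1+h)$, which is below $3M/n\le\mu$. The slack is then $x_+$, so
\begin{equation}\label{eq:rp1}
u^*(y_-)\ge u^*(y_+)+D\,\frac{F(x_+)-hr}{1+h}.
\end{equation}
Against $y_+$, she can keep $\sigma=0$ and review at rate $\lambda_--D'$, where $D'=\min\{D,\lambda_-\}$. Then either the slack is $x_-$ or she reviews nothing. In both cases she earns $u^*(y_-)-D'(F(x_-)-w/\mu)$. By~\eqref{eq:wage},
\[
F(x_-)-\frac w\mu\le F(x_-)-\frac{\omega(x_-)}\mu=\frac{F(x_-)-hr}{1+h},
\]
and the right side is positive. Therefore
\begin{equation}\label{eq:rp2}
u^*(y_+)\ge u^*(y_-)-D\,\frac{F(x_-)-hr}{1+h}.
\end{equation}
Adding~\eqref{eq:rp1} and~\eqref{eq:rp2} gives $F(x_+)\le F(x_-)$. This contradicts $0<x_-<x_+<\bar x$.

\smallskip\noindent\textbf{Step 4:} \textit{Some $w$ admits neither kind.}

Within $[rs,s(r+\max F)]$, the wages with an inside PNE and the wages with an outside PNE form two disjoint sets. Both are closed by Lemma~\ref{lem:lim}. By~\eqref{eq:wage}, the first omits the right endpoint and the second omits the left endpoint. Since an interval is connected, they do not cover it.
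\end{proof}

\textit{Proof of Theorem~\ref{thm:cpr}:}
Take $n$ and $w$ from Lemma~\ref{lem:wage}. Realize the outside job as $S_2$ with maximum rate $w/r_2^S$, and also qualify player $0$ for $R_2$ with maximum rate $M_2/2$. Both $s$ and $w$ are $O(1/n)$. So for large $n$ the inequality in (A3) holds for type 1 for all $N$ players, and for type 2 for player $0$.

For each $k\ge2$, add $n'$ identical $k$-residents who share the remaining service capacity of type $k$. For large $n'$ they satisfy the inequality in (A3) for their own type. By Lemma~\ref{lem:slack}, we can also ensure that $(M_2/2)F_2(x_2)<w$ at every PNE. Player $0$ then spends no time on $R_2$ at a PNE, since moving all of that time to $S_2$ would be a gain. A PNE would thus restrict to a PNE of $\Gamma_w$. So this team has none.

Next, give each player her missing activities at rate zero. She does not use them at a PNE: she could instead service and review one of her types at equal rates, which increases her pay and leaves $x$ unchanged. Hence there is still no PNE.

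Finally, replace each pair of zero rates by $(\mu_{iS_k},\mu_{iR_k})=(\epsilon^3,\epsilon)$. For each $k$, lower the service rate of one $k$-resident to keep the total at $M_k$. By Lemma~\ref{lem:lim}, there is no PNE for small $\epsilon>0$. The earlier inequalities in (A3) persist. The new ones hold because concavity gives $\epsilon F_k(M_k-\epsilon-\epsilon^3)\ge c\epsilon^2$ for some $c>0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exist} [Necessary condition for existence]}\label{app:exist}
We construct a player who is never content at slack $x^0$, and then a team that holds the slack near $x^0$.

\begin{lemma}[\bit{Discontented player}]\label{lem:disc}
Under the hypotheses of Theorem~\ref{thm:exist}, there are players with arbitrarily small rates who do not play a best response in any profile with slack $x^0$.
\end{lemma}
\begin{proof}
Evaluate all piece rates and gradients at $x^0$, and define the $2K\times2K$ matrix
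\[
B_{ab}=\frac{e_b^\top\nabla\pi_a}{\pi_a\pi_b}.
\]
\noindent\textbf{Step 1:} \textit{Some $\nu$ whose entries sum to zero has $\nu^\top B\nu>0$.}

Let $m^k$ have the entries $\pi_{S_k}/V_k$ at $S_k$ and $\pi_{R_k}/V_k$ at $R_k$, and zeros elsewhere. Its entries sum to one. Moreover $Bm^k=0$ and $(B^\top m^k)_b=e_b^\top\nabla\ln V_k/\pi_b$. Put $m=m^k-m^l$. Choose $j$ with $\partial_j\ln(V_k/V_l)\ne0$, and let $f$ have the entries $1$ at $S_j$ and $-1$ at $R_j$, and zeros elsewhere. Then
\[
m^\top Bf=\big(\pi_{S_j}^{-1}+\pi_{R_j}^{-1}\big)\,\partial_j\ln(V_k/V_l)\ne0 .
\]
For $\nu=f+\alpha m$ we get $\nu^\top B\nu=f^\top Bf+\alpha\,m^\top Bf$. This is positive for a suitable $\alpha$.

\smallskip\noindent\textbf{Step 2:} \textit{We choose the rates.}

Let $\bar t$ be the uniform strategy on all activities, and scale $\nu$ so that $\bar t\pm\nu$ are strategies. Put $c=-B^\top\bar t$ and $\mu_a=\epsilon(1+\epsilon c_a)/\pi_a$. Suppose the player uses $t$ and the slack is $x^0$. By Taylor expansion, her gain from switching to $t'$ is
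\begin{multline*}
\epsilon^2\big[c^\top(t'-t)+t'^\top B(t'-t)\big]+o(\epsilon^2)\\
=\epsilon^2(t'-\bar t)^\top B(t'-t)+o(\epsilon^2),
\end{multline*}
uniformly in $t$ and $t'$. The average of this gain over $t'=\bar t\pm\nu$ is $\epsilon^2\nu^\top B\nu+o(\epsilon^2)$, whatever $t$ is. For small $\epsilon$, one of these two deviations is therefore always profitable.
\end{proof}

Here and in Appendix~\ref{app:char}, we complete a set of players to a team as follows. Let $\hat M_k$ be the part of $M_k$ not yet assigned, and let $b\in\R^K$ satisfy $\hat M_k>\max\{0,b_k\}$ for all $k$. Add specialists in $S_k$ with total rate $\hat M_k$, and specialists in $R_k$ with total rate $\hat M_k-b_k$, each of rate at most $\delta$. Their net contribution is the constant $b$.

\smallskip
\textit{Proof of Theorem~\ref{thm:exist}:}
By~\eqref{eq:P} and compactness of the unit sphere, we can choose a small $\rho>0$ with the following properties. The box $Q=\{x:\|x-x^0\|_\infty\le2\rho\}$ lies in $U$. The design is positive and $C^1$ on $Q$. For $x\in Q\setminus\{x^0\}$,
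\begin{equation}\label{eq:pin}
\max_k\,(x_k-x_k^0)\big(\theta_k(x)-\theta_k(x^0)\big)>0.
\end{equation}
Finally, $4\rho<\min\{M_k,M_k-x_k^0\}$ for all $k$.

Take a player from Lemma~\ref{lem:disc} with rates below $\min\{\rho,\delta\}$. For each $k$, add $n$ \emph{regulators} with activities $S_k,R_k$ and rates given by
\[
\mu_{S_k}=\theta_k(x^0)\mu_{R_k},\qquad \mu_{S_k}+\mu_{R_k}=2\rho/n .
\]
Add specialists so that the contribution of regulators and specialists to pool $k$ ranges over $[x_k^0-\rho,x_k^0+\rho]$. The team is confined to $Q$, and it is $\delta$-small for large $n$.

Suppose it has a PNE for infinitely many $n$. Along a subsequence, the slack $x^n$ converges to some $x^*$, and the strategy of the discontented player converges. Suppose $x^*\ne x^0$, and let $k$ attain the maximum in~\eqref{eq:pin} at $x^*$. The derivative of the utility of a type-$k$ regulator with respect to her review time is
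\[
\mu_{R_k}\big[\pi_{S_k}(x^n)\big(\theta_k(x^n)-\theta_k(x^0)\big)+O(1/n)\big].
\]
For large $n$ this has the sign of $x_k^*-x_k^0$. If the sign is positive, all these regulators only review, so $x_k^n<x_k^0$. If it is negative, they only service, so $x_k^n>x_k^0$. Both cases contradict $x^n\to x^*$.

Hence $x^*=x^0$. By continuity, the limiting strategy of the discontented player is a best response at slack $x^0$. This contradicts Lemma~\ref{lem:disc}. \hfill$\square$

\section{Proofs of Propositions~\ref{prop:pot} and~\ref{prop:thr} [Sufficiency and throughput]}\label{app:pot}
\textit{Proof of Proposition~\ref{prop:pot}:}
Under~\eqref{eq:affine}, $u_i=\sum_kv_k\lambda_{iS_k}-z_i^\top(P^0+Ax)$. Define
\[
\Phi=\sum_{i,k}v_k\lambda_{iS_k}-x^\top P^0-\tfrac12x^\top Ax-\tfrac12\sum_iz_i^\top Az_i .
\]
Since $A$ is symmetric, $\Phi-u_i$ does not depend on $t_i$. So $\Phi$ is an exact potential. It is smooth and concave on a product of simplices, and hence the PNEs are exactly its maximizers. The last term of $\Phi$ forces all maximizers to have the same $z_i$.

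A best response that changes $z_i$ by $\Delta$ raises $\Phi$ by at least $\Delta^\top A\Delta$. These changes therefore tend to zero along a path. The largest gain available to player $i$ is zero just after her turn. Until her next turn it is a Lipschitz function of $x-z_i$, with a uniform constant. Her turns are a bounded number of steps apart, so this gain tends to zero. Every limit point is thus a PNE, and the $z_i$ converge. \hfill$\square$

\smallskip
\textit{Proof of Proposition~\ref{prop:thr}:}
If $x_k<0$, some player has $z_{ik}<0$. Moving a little of her time from $R_k$ to $S_k$ raises both $v_k\lambda_{iS_k}$ and $-\beta_kz_{ik}x_k$. So $x\ge0$ at a PNE. There,
\[
\Phi\le T+\sum_k\big(v_kx_k-\tfrac12\beta_kx_k^2\big)\le T+\sum_k\frac{v_k^2}{2\beta_k}.
\]
A profile attaining $T^*$ has $x=0$, since otherwise some service time could be moved to review. For that profile, $\sum_iz_{ik}^2\le\delta\sum_i|z_{ik}|\le2\delta M_k$, so $\Phi\ge T^*-\sum_k\beta_k\delta M_k$. A PNE maximizes $\Phi$, and substituting $\beta_k$ gives the bound. \hfill$\square$

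\section{Proof of Theorem~\ref{thm:char} [Characterization]}\label{app:char}
For a confined team only the values of the design on $U$ matter. Hence Proposition~\ref{prop:pot} shows that (i) implies (ii) and (iii). An exact potential of a continuous game attains its maximum, and it would increase at every change along a cycle. So (ii) implies (iv). Every path has a limit point, and a cycle has a limit point that is not a PNE. So (iii) implies (iv).

We now assume (iv), with its $\delta$, and prove (i). By Theorem~\ref{thm:exist} and connectedness, $V_k=v_kV$ on $U$, where $V=V_1$ and the $v_k$ are positive constants. Put $q_a=\pi_a/V$ and $P_k=q_{R_k}$, so that $q_{S_k}=v_k-P_k$. Let $A(x)$ be the Jacobian of $P$. Then
\begin{equation}\label{eq:grad}
\nabla q_a=-A^\top e_a .
\end{equation}
Since $J=\mathrm{diag}(v_k/q_{S_k}^2)A$, the matrix $A$ also satisfies~\eqref{eq:P}. Its principal submatrices are therefore nonsingular, as a kernel vector padded with zeros would violate~\eqref{eq:P}.

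Fix $x^0\in U$ and write $g_a=e_a/q_a(x^0)$. A \emph{follower} is a player with rates $\mu_a\le\delta$, together with a vector $y^0$, such that:
\begin{itemize}
\item $y^0+z\in U$ for each of her possible net contributions $z$, and $M_k-\mu_{S_k}>\max\{0,y_k^0\}$ for all $k$;
\item she has a unique best response to every contribution $y$ of the other players near $y^0$;
\item the resulting slack $X(y)$ is differentiable at $y^0$, and $X(y^0)=x^0$.
\end{itemize}
We allow the follower to be absent, in which case $X(y)=y$. Put $H=A(x^0)X'(y^0)$.

\begin{lemma}[\bit{Asymmetry yields a cycle}]\label{lem:cycle}
If some $2\times2$ principal submatrix of $H$ is nonsingular and not symmetric, then some $\delta$-small team confined to $U$ has a best response cycle.
\end{lemma}
\begin{proof}
Let the submatrix belong to types 1 and 2. We use three groups of players. The members of group $j=1,2,3$ have the two activities
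\[
(a_j,b_j)=(S_1,R_1),\ (S_2,R_2),\ (S_1,S_2),
\]
respectively. Put $d_j=g_{a_j}-g_{b_j}$ and $C_{jl}=-d_j^\top Hd_l$.

\smallskip\noindent\textbf{Step 1:} \textit{We find a closed curve along which each group is pushed in its direction of motion.}

The vectors $d_1,d_2$ are nonzero multiples of $e_1,e_2$, and $d_3$ is a combination of $e_1,e_2$ with both coefficients nonzero. Expanding shows that $C_{12}C_{23}C_{31}-C_{13}C_{32}C_{21}$ is a nonzero multiple of
\[
(H_{12}-H_{21})(H_{11}H_{22}-H_{12}H_{21}),
\]
so it is not zero. It is also the determinant of the linear system
\[
\sum_lC_{jl}\Omega_{jl}=1,\qquad j=1,2,3,
\]
in the entries $\Omega_{12},\Omega_{23},\Omega_{31}$ of a skew-symmetric $3\times3$ matrix $\Omega$. So the system has a solution. Like every such matrix, it can be written as $\Omega=p'p^\top-pp'^\top$ with $p,p'\in\R^3$.

Let $\gamma(\phi)=p\cos\phi+p'\sin\phi$ and $\rho_j=(p_j^2+p_j'^2)^{1/2}$. Row $j$ of $\Omega$ is nonzero, so $\rho_j>0$. Expand the sinusoid $(C\gamma)_j$ in the orthogonal basis $\gamma_j,\dot\gamma_j$. The coefficient of $\dot\gamma_j$ is $\rho_j^{-2}\sum_lC_{jl}\Omega_{jl}$. Hence, for some constants $\alpha_j$,
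\begin{equation}\label{eq:ellipse}
(C\gamma)_j=\alpha_j\gamma_j+\rho_j^{-2}\dot\gamma_j .
\end{equation}

\noindent\textbf{Step 2:} \textit{We define the team and the path.}

Group $j$ has $n$ members. Member $m\in\{1,\dots,n\}$ has the level $c_{jm}=\rho_j((2m-1)/n-1)$ and the rates
\[
\mu_{a_j}=\frac{2\epsilon\rho_j}{n\,q_{a_j}(x^0)},\qquad
\mu_{b_j}=\frac{2\epsilon\rho_j\exp(\epsilon\alpha_jc_{jm})}{n\,q_{b_j}(x^0)} .
\]
Add the follower. Add specialists so that, when all members split their time equally, members and specialists together contribute $y^0$. The members have total rate $O(\epsilon)$. For small $\epsilon$ the team is therefore $\delta$-small and confined to $U$.

Let $\phi$ increase. Member $(j,m)$ spends all her time on $a_j$ while $\gamma_j(\phi)>c_{jm}$, and on $b_j$ while $\gamma_j(\phi)<c_{jm}$. She switches at the two crossings in each period, where
\begin{equation}\label{eq:speed}
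|\dot\gamma_j|=(\rho_j^2-c_{jm}^2)^{1/2}\ge\rho_j/\sqrt n .
\end{equation}
Simultaneous switches are made in a fixed order. The follower starts at her best response and responds again after each switch. Each specialist gets one trivial turn per period. The resulting profiles are periodic and not constant.

\smallskip\noindent\textbf{Step 3:} \textit{Each switch is a unique best response.}

Below, the constants in $O(\cdot)$ do not depend on $n$ or $\epsilon$, and $o(\cdot)$ refers to $\epsilon\to0$. If $n_j$ members of group $j$ are doing $a_j$, then $\rho_j(2n_j/n-1)$ is within $\rho_j/n$ of $\gamma_j(\phi)$. Thus members and specialists contribute
\[
y=y^0+\epsilon\sum_l\gamma_ld_l+O(\epsilon/n)+O(\epsilon^2).
\]
When member $(j,m)$ has her turn, the slack is $X(y)$, and she can change it by only $O(\epsilon/n)$. For every strategy of hers, therefore,
\[
x=x^0+\epsilon X'(y^0)\sum_l\gamma_ld_l+O(\epsilon/n)+o(\epsilon).
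\]
By~\eqref{eq:grad}, the gradient of $\ln(\pi_{a_j}/\pi_{b_j})$ at $x^0$ is $-A^\top d_j$. Using $\gamma_j=c_{jm}$ and~\eqref{eq:ellipse}, we obtain
\[
\ln\frac{\mu_{a_j}\pi_{a_j}(x)}{\mu_{b_j}\pi_{b_j}(x)}
=\epsilon\big[\rho_j^{-2}\dot\gamma_j+O(1/n)+o(1)\big].
\]
The derivative of her utility with respect to her time on $a_j$ is $\mu_{a_j}\pi_{a_j}(x)-\mu_{b_j}\pi_{b_j}(x)+O(\epsilon^2/n^2)$. As $\mu_{b_j}\pi_{b_j}(x)$ has order $\epsilon/n$, this derivative equals
\[
\epsilon\,\mu_{b_j}\pi_{b_j}(x)\big[\rho_j^{-2}\dot\gamma_j+O(1/n)+o(1)\big].
\]
Choose $n$ large and then $\epsilon$ small. By~\eqref{eq:speed}, the derivative has the sign of $\dot\gamma_j$ on her whole strategy set. The prescribed switch is thus her unique best response.
\end{proof}

Applying Lemma~\ref{lem:cycle} without a follower shows that $A$ is symmetric throughout $U$. Applying~\eqref{eq:P} to its eigenvectors shows that it is positive definite. Symmetry of $A$ also makes $\partial_j\partial_lP_k$ symmetric in all three indices. Write $P''[z,d]$ for the vector with entries $z^\top\nabla^2P_k\,d$, and put $L=\ln V$.

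\begin{lemma}[\bit{Second-order condition}]\label{lem:second}
Let $a\ne b$ be activities and $d^0=g_a-g_b$. For $\lambda=(\lambda_a,\lambda_b)\in\R^2$, put $z=\lambda_ae_a+\lambda_be_b$, $W=\lambda_aq_a+\lambda_bq_b$ and
\[
E(\lambda,d)=W\,\nabla^2L\,d-(d^\top\nabla L)Az-P''[z,d].
\]
Then, at $x^0$, $E(\lambda,d^0)\in\spn(Ad^0)$.
\end{lemma}
\begin{proof}
A player with activities $a,b$ and admission rates $\lambda$ earns $VW$. By~\eqref{eq:grad}, the derivative of this utility with respect to $\lambda_c$, including her effect on the slack, is $Vm_c$, where
\[
m_c(\lambda,x)=q_c+e_c^\top(W\nabla L-Az),\qquad c\in\{a,b\}.
\]
Since $E$ is linear in $\lambda$, we may fix $\lambda$ with positive entries. For small $\zeta>0$, put $m_c^0=m_c(\zeta\lambda,x^0)=q_c(x^0)+O(\zeta)$. Give the player the rates
\[
\mu_c=\zeta(\lambda_am_a^0+\lambda_bm_b^0)/m_c^0,
\]
and let $y^0=x^0-\zeta(\lambda_ae_a+\lambda_be_b)$. Her feasible admission rates are $\zeta\lambda+s(1/m_a^0,-1/m_b^0)$. Here $s$ ranges over an interval of length $O(\zeta)$ with $0$ in its interior. As $s$ varies, the slack moves along $d=e_a/m_a^0-e_b/m_b^0$, which tends to $d^0\ne0$ as $\zeta\to0$.

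The derivative of her utility in $s$ is $V\varphi$, where
\[
\varphi=\frac{m_a}{m_a^0}-\frac{m_b}{m_b^0}
=\frac{q_a}{m_a^0}-\frac{q_b}{m_b^0}+d^\top(W\nabla L-Az)
\]
is evaluated at her current admission rates and the current slack. At $s=0$ and $y=y^0$ we have $\varphi=0$ and
\[
\nabla_x\varphi=-Ad+\zeta E(\lambda,d).
\]
For $\|y-y^0\|\le\zeta$ and all feasible $s$, the quantities $W$, $z$ and $q_a/m_a^0-q_b/m_b^0$ are $O(\zeta)$. The total derivative of $\varphi$ in $s$ is therefore $-2d^\top A(x^0)d+O(\zeta)<0$. Let $-\kappa$ be its value at $s=0$, $y=y^0$.

For $y$ near $y^0$, it follows that the unique zero of $\varphi$ is her unique best response. By the implicit function theorem she is a follower, with $X'(y^0)=I+\kappa^{-1}d(\nabla_x\varphi)^\top$. Thus
\[
H=A-\kappa^{-1}(Ad)(Ad)^\top+\zeta\kappa^{-1}(Ad)E(\lambda,d)^\top .
\]
As $\zeta\to0$, this tends to $A-(Ad^0)(Ad^0)^\top/(2d^{0\top}Ad^0)$, which is at least $A/2$ by the Cauchy--Schwarz inequality. For small $\zeta$, all principal submatrices of $H$ are therefore nonsingular. By Lemma~\ref{lem:cycle} and (iv), $H$ is symmetric. Hence $E(\lambda,d)\in\spn(Ad)$, and we let $\zeta\to0$.
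\end{proof}

\textit{Proof of Theorem~\ref{thm:char}:}
It remains to show that $P''=0$ and $\nabla L=0$ at $x^0$.

\smallskip\noindent\textbf{Step 1:} \textit{We show that $P''=0$.}

Let $G=A^{-1}P''$. Lemma~\ref{lem:second} with $\lambda=(1/q_a,-1/q_b)$ has $W=0$ and $z=d^0$. It gives $G[d^0,d^0]\in\spn(d^0)$. The pair $(S_k,R_k)$ yields $G[e_k,e_k]=c_ke_k$ for some $c_k$. For $l\ne k$, the pairs $(S_k,S_l)$ and $(S_k,R_l)$ yield
\[
c_ke_k+2\beta G[e_k,e_l]+\beta^2c_le_l\in\spn(e_k+\beta e_l)
\]
for one negative and one positive $\beta$. So $2G[e_k,e_l]=\alpha e_k+\alpha'e_l$, where $c_k+\beta\alpha=\alpha'+\beta c_l$ for both values of $\beta$. Hence $\alpha=c_l$ and $\alpha'=c_k$. With $c=(c_1,\dots,c_K)$, this says
\[
2G[\xi,\xi']=(c^\top\xi)\xi'+(c^\top\xi')\xi\quad\text{for all }\xi,\xi'.
\]
Since $K\ge2$, there is $\xi\ne0$ with $c^\top\xi=0$. The full symmetry of $P''$ gives
\[
0=c^\top P''[\xi,\xi]=\xi^\top P''[\xi,c]=\tfrac12\|c\|^2\,\xi^\top A\xi .
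\]
Therefore $c=0$ and $P''=0$.

\smallskip\noindent\textbf{Step 2:} \textit{We show that $\nabla L=0$.}

Lemma~\ref{lem:second} with $\lambda=(1/q_a,0)$ now gives
\[
A^{-1}\nabla^2L\,d^0-(d^{0\top}\nabla L)\,g_a\in\spn(d^0).
\]
The pair $(S_k,R_k)$ yields $A^{-1}\nabla^2L\,e_k=c_k'e_k$ for some $c_k'$. Now take $a\in\{S_k,R_k\}$ and $b=S_l$ with $l\ne k$. Comparing the coefficients of $g_a$ and $g_b$ gives
\[
(g_a-g_b)^\top\nabla L=c_k'-c_l' .
\]
Subtracting the equations for the two choices of $a$ gives $\partial_kL=0$.

The point $x^0$ was arbitrary and $U$ is connected. So $V$ is constant and $P$ is affine with a symmetric positive definite Jacobian. This is (i). \hfill$\square$

\end{document}
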